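# On adaptive inverse estimation of many linear functionals from one reconstruction

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 62G20, 65J20.

*Key words and phrases.* Adaptive estimation, Hilbert scales, inverse problems, linear functionals, plug-in property, signal detection.

**Abstract**

A linear functional $\langle f,x\rangle$ of the solution to $Ax=y$ can be estimated adaptively from white noise observations, at a logarithmic price, if the regularization is tuned separately for each $f$. We ask whether one reconstruction $\hat x$, computed before $f$ is known, can do the same through the estimates $\langle f,\hat x\rangle$. In Sobolev scales it cannot: every method, Bayesian ones included, loses a power of the noise level. For balls of representers we find all attainable adaptive rates. For arbitrary families of functionals we characterize the attainable accuracy, up to logarithmic factors, in terms of signal detection. As an example, one deconvolved image can adapt for the masses of all discs, but not for the masses of all convex sets.

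## 1 Introduction

Let $A$ be a compact injective linear operator between real separable Hilbert spaces $\mathbb X$ and $\mathbb Y$. The solution of $Ax=y$ is to be studied from the observation

$$y_\varepsilon=Ax+\varepsilon\xi, \tag{1}$$

where $\xi$ is Gaussian white noise and $0<\varepsilon<1/e$. Goldenshluger & Pereverzev (2000, 2001) showed that in a Hilbert scale a functional $\langle f,x\rangle$ can be estimated without knowing the smoothness of $x$ or $f$, at the cost of a logarithmic factor. They apply $f$ to a regularized solution whose parameter is selected by the scheme of Lepski (1990). The selection is made anew for every $f$, so the estimates for $f$, $g$ and $f+g$ need not add up.

In practice one often computes a single *reconstruction* $\hat x$, such as an image or a posterior mean, and reads off the functionals later. When the smoothness of $x$ is known, nothing is lost in this way: one suitably regularized solution serves all $f$ [e.g., Li (1982), Mou et al. (2023)]. We study what happens when it is unknown.

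**Example 1** A function $x$ on the plane is observed after blurring, in white noise. For any given convex set $G$, the mass $\int_Gx$ can be estimated adaptively at a logarithmic price. Is there one restored image that gives this accuracy, whichever $G$ is asked about? Section 4 shows that there is none, although there is one for all discs.

For a set $F$ of representers and a set $W$ of solutions put

$$\mathcal R[\hat x;f,W]:=\sup_{x\in W}\mathbb E_x\langle f,\hat x-x\rangle^2,\qquad \mathcal R[\hat x;F,W]:=\sup_{f\in F}\mathcal R[\hat x;f,W].$$

Reconstructions may be nonlinear in the data and randomized. The supremum over $f$ stands outside the expectation, so no simultaneous accuracy is required. The only new demand is that the estimates depend linearly on $f$.

This paper determines what that demand costs. First, when $F$ is a ball of the scale, we exhibit a one-parameter family of reconstructions that matches every other one on all solution balls at once (Theorem 3.1). In an $r$-dimensional Sobolev scale, adaptation between any two smoothness indices costs a power of $\varepsilon$. Adaptation to all indices acts as if the degree of ill-posedness were increased by $r/4$. A power loss persists for a typical fixed $f$, for convergence in probability, and for every posterior distribution (Theorem 3.2).

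Second, for arbitrary functionals and arbitrary target accuracies, we give conditions that are necessary and sufficient up to logarithmic factors (Theorem 3.3). They show that a reconstruction can improve on a fixed linear filter only for signals that can be detected by a test.

For one functional, the price of adaptation is governed by two-point testing [Lepski (1990), Brown & Low (1996), Cai & Low (2005)], and the effect studied here does not arise. The closest earlier work is Bickel & Ritov (2003); see also Ritov et al. (2014). They showed that an estimator cannot be both minimax in a global norm and efficient for a very large family of regular functionals. Cai, Low & Zhao (2007) found a trade-off between global and pointwise risk. We impose no global loss, and our obstruction disappears when the smoothness is known. Szabó (2014) proved that a particular empirical Bayes procedure is suboptimal for linear functionals, whereas Theorem 3.2 concerns all priors.

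Section 2 fixes the notation and Section 3 states the main results. Example 1 is treated in Section 4, and the proofs are collected in Section 5.

## 2 Hilbert scale setup

Let $L\ge I$ be a self-adjoint operator in $\mathbb X$ with compact inverse. It generates the spaces $\mathbb X^\lambda$ with norms $\|u\|_\lambda=\|L^\lambda u\|$. We use the link condition of Natterer (1984).

**(A)** For some $a>0$ and $0<d\le1\le D$, one has $d\|u\|_{-a}\le\|Au\|\le D\|u\|_{-a}$ for all $u\in\mathbb X$.

Write $W_\mu(M)=\{x:\|x\|_\mu\le M\}$ and $W_\mu=W_\mu(1)$. The smoothness indices $\mu$ of $x$ and $\nu$ of $f$ always satisfy

$$\mu\ge0,\qquad \mu+\nu>0,\qquad b:=a-\nu>0.$$

For $\nu\ge a$ the rate is parametric and no adaptation is needed. Put

$$\ell=\ln\varepsilon^{-1},\qquad \psi_\varepsilon(\mu)=\varepsilon^{\frac{2(\mu+\nu)}{\mu+a}},\qquad \bar\psi_\varepsilon(\mu)=(\varepsilon^2\ell)^{\frac{\mu+\nu}{\mu+a}}.$$

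Here $\psi_\varepsilon$ is the minimax rate and $\bar\psi_\varepsilon$ is the adaptive rate of Goldenshluger & Pereverzev.

For $j\ge0$ let $P_j$ be the spectral projection of $L$ for the interval $[2^j,2^{j+1})$. We call its range $\mathbb B_j$ the $j$-th *band*, and put $n_j=\dim\mathbb B_j$ and $u_j=P_ju$. Empty bands are omitted from sums and maxima. Some results use the following condition, which holds for Sobolev scales in dimension $r$.

**(S)** For some $r>0$, one has $n_j\asymp2^{rj}$ as $j\to\infty$.

**Lemma 2.1** *Under (A), a reconstruction in either of the models (1) with operator $A$ or with operator $L^{-a}$ can be converted into a reconstruction in the other. Its values lie in the same linear space, and error bounds that are uniform over a ball $W_\mu(M)$ are multiplied by at most $\max\{D,1/d\}$.*

We therefore take $A=L^{-a}$ from now on. With $z=y_\varepsilon/\varepsilon$ and $\theta=\varepsilon^{-1}L^{-a}x$, the data are the independent vectors

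$$z_j=\theta_j+\xi_j\in\mathbb B_j,\qquad\text{and}\qquad\langle f,x\rangle=\varepsilon\sum_j\langle L^af_j,\theta_j\rangle .$$

The constants $c,C$ may change from line to line. They depend only on the smoothness indices, the design constants and the constants in the assumptions.

## 3 Adaptive reconstruction

### 3.1 Balls of representers

Here $F=W_\nu$, and reconstructions take values in $\mathbb X^{-\nu}$. Fix $\varkappa\ge\max\{1,8b\}$. For an integer $J$ put $s_j=\varkappa(j-J)$ and

$$\hat x_J=\varepsilon\sum_{j\le J}L^az_j+\varepsilon\sum_{j>J}L^az_j\,\mathbf 1\big\{\|z_j\|^2>n_j+2\sqrt{n_js_j}+2s_j\big\}.$$

This is a blockwise rule of a familiar kind [cf. Cavalier & Tsybakov (2002)], with the threshold placed at the detection boundary. For $j>J$ define

$$t_j=\sqrt{n_j(j-J)}+j-J,\qquad \varphi_j=\min\big\{M^24^{-(\mu+\nu)j},\ \varepsilon^24^{bj}t_j\big\}.$$

**Theorem 3.1** *(i) For all $J$, $\mu$ and $M$,*

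$$\mathcal R[\hat x_J;W_\nu,W_\mu(M)]\le C\Big(\varepsilon^24^{bJ}+\sum_{j>J}\varphi_j\Big).$$

*(ii) For every reconstruction $\hat x$ that is not almost surely zero, there is an integer $J$ such that for all $\mu$ and $M$,*

$$\mathcal R[\hat x;W_\nu,W_\mu(M)]\ge c\Big(\varepsilon^24^{bJ}+\max_{j>J}\varphi_j\Big).$$

*Under (S) the two bounds are of the same order, uniformly in $\varepsilon$, $M$ and $J$.*

Thus under (S) every nonzero reconstruction is matched, on all balls at once, by some $\hat x_J$. The resulting rates are as follows.

**Corollary 3.1** *Let (S) hold and let $2^J\asymp\varepsilon^{-\tau}$ with $\tau\ge0$. Then*

$$\mathcal R[\hat x_J;W_\nu,W_\mu]\asymp\begin{cases}\varepsilon^{2-2b\tau},&\tau\ge\frac1{\mu+a},\\[3pt] \varepsilon^{2(\mu+\nu)\tau},&\frac1{\mu+a+r/4}\le\tau\le\frac1{\mu+a},\\[3pt] \big(\varepsilon^2\sqrt\ell\,\big)^{\frac{\mu+\nu}{\mu+a+r/4}},&\tau<\frac1{\mu+a+r/4}.\end{cases}$$

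*For any $\mu_1<\mu_2$,*

$$\inf_{\hat x}\max_{i=1,2}\frac{\mathcal R[\hat x;W_\nu,W_{\mu_i}]}{\psi_\varepsilon(\mu_i)}=\varepsilon^{-\kappa_*+o(1)},$$

*where*

$$\kappa_*=\frac{2(\mu_1+\nu)}{\mu_1+a}\min\Big\{\frac{b(\mu_2-\mu_1)}{(\mu_1+a)(\mu_2+a)},\ \frac r{4(\mu_1+a)+r}\Big\}>0.$$

The first two regimes are those of a fixed spectral cut-off. In particular, over a range of smoothness of length at most $r/4$, no data-driven tuning improves on a suitable fixed cut-off. The shift $r/4$ in the third regime is the one known from signal detection [e.g., Ingster, Sapatinas & Suslina (2012)].

The next statement does not assume (S). It identifies the scales in which the logarithmic price survives.

**Corollary 3.2** *Let $\mu_1<\mu_2$. Reconstructions with $\mathcal R[\hat x;W_\nu,W_{\mu_i}]=O(\bar\psi_\varepsilon(\mu_i))$, $i=1,2$, exist if and only if $n_j=O(j)$. In that case $\hat x_0$ attains $\bar\psi_\varepsilon(\mu)$ for every $\mu$.*

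The power loss is not caused by rare large errors, or by letting $f$ vary with $\varepsilon$.

**Theorem 3.2** *Let (S) hold and let $\mu_1<\mu_2$. There is $\kappa>0$ such that, for any family of reconstructions $\hat x_\varepsilon$, the representers $f$ satisfying*

$$\lim_{\varepsilon\to0}\ \sup_{x\in W_{\mu_i}}\mathbb P_x\big\{\langle f,\hat x_\varepsilon-x\rangle^2>\varepsilon^{-\kappa}\psi_\varepsilon(\mu_i)\big\}=0,\qquad i=1,2, \tag{2}$$

*form a set of the first category in $\mathbb X^\nu$.*

If $\hat x_\varepsilon$ is a draw from a posterior distribution, then (2) expresses contraction of the posterior of $\langle f,x\rangle$. Hence no prior on $\mathbb X^{-\nu}$, even a hierarchical or data-dependent one, adapts for all $f\in\mathbb X^\nu$.

### 3.2 Arbitrary families of functionals

Fix $s\ge0$ and $K\ge\max\{1,s\}$. Let $\mathcal C$ be any collection of pairs $(f,W)$, where $f\in\mathbb X^{-s}$ and $W=W_\mu(M)$ with $s\le\mu\le K$ and $\varepsilon^K\le M\le\varepsilon^{-K}$. Put

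$$m=\lceil a^{-1}(K+1)\log_2\varepsilon^{-1}\rceil .$$

Let $V\subset\mathbb X^s$ be any subspace of finite dimension $N$ that contains $\mathbb B_0,\dots,\mathbb B_m$. We wish to evaluate

$$\mathcal R_*[\mathcal C]:=\inf_{\hat x}\sup_{(f,W)\in\mathcal C}\mathcal R[\hat x;f,W],$$

where $\hat x$ runs over the reconstructions with values in $V$. A target risk $\rho^2$ for $f$ on $W$ is expressed by the pair $(f/\rho,W)$, so this formulation covers arbitrary adaptation requirements.

Call a subset of $\mathbb B_j$ *detectable* if some test based on $z_j$ distinguishes $x=0$ from it with both error probabilities at most $1/4$. Let $\mathcal D[\mathcal C]$ be the infimum of those $\varrho>0$ for which there are linear maps $S_j:\mathbb B_j\to V$, $j\le m$, with the following properties.

**(D1)** $|\langle f,x\rangle|\le\varrho$ whenever $(f,W)\in\mathcal C$, $x\in W$ and $\|Ax\|\le\varepsilon$.

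**(D2)** $\varepsilon\|S_j^*f\|\le\varrho$ for all $(f,W)\in\mathcal C$ and $j\le m$.

**(D3)** For each $j\le m$ the following set is detectable:

$$\bigcup_{(f,W)\in\mathcal C}\big\{x\in W\cap\mathbb B_j:\ |\langle f,x-S_jAx\rangle|>\varrho\big\}.$$

Condition (D1) is the usual bound on the modulus of continuity [Donoho (1994)]. The other two ask for a linear filter whose variance is small, and whose bias is large only for detectable signals.

**Theorem 3.3** *There are an absolute constant $c>0$ and a constant $C=C(a,K)$ such that*

$$\frac{c\,\mathcal D^2[\mathcal C]}{\ln^2(2N)}\le\mathcal R_*[\mathcal C]\le C\ell^3\,\mathcal D^2[\mathcal C].$$

*More precisely, if (D1)–(D3) hold with $\varrho$, then the risk $C\ell^3\varrho^2$ is attained by a pretest reconstruction*

$$\tilde x=\varepsilon\sum_{j\le m}\big[\phi_jL^az_j+(1-\phi_j)S_jz_j\big], \tag{3}$$

*where $\phi_j\in\{0,1\}$ is a randomized test of $x_j=0$ based on $z_j$, of level at most $\varepsilon$.*

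Given $\hat x$, we may apply the theorem to the collection of all pairs with $\mathcal R[\hat x;f,W]\le1$. By homogeneity in $f$ this yields a complete class theorem.

**Corollary 3.3** *For every reconstruction $\hat x$ with values in $V$ there is a reconstruction (3) such that*

$$\mathcal R[\tilde x;f,W]\le C\ln^5(N/\varepsilon)\,\mathcal R[\hat x;f,W]$$

*for every $f\in\mathbb X^{-s}$ and every ball $W$ as above.*

We now derive conditions that are easy to check. Let $\nu>-s$, and suppose that the family $F$ satisfies

**(F)** $\|f_j\|_\nu\le1$ for all $f\in F$ and $j\ge0$.

Then $F\subset\mathbb X^{-s}$, and the sets $F_j=\{2^{-b(j+1)}L^af_j:f\in F\}$ lie in the unit balls of the bands.

We say that reconstructions $\hat x_\varepsilon$ have *polynomial size* if they take values in non-random subspaces of $\mathbb X^s$ of dimension $\varepsilon^{-O(1)}$. This restriction is mild. If $\mathbb E_x\|\hat x_\varepsilon\|_s^2\le\varepsilon^{-O(1)}$ on the balls considered, then the bands beyond $C\ell$ can be discarded. By (F), this changes the root risks by at most $\varepsilon$, and under (S) the result has polynomial size.

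**Theorem 3.4** *Let (S) and (F) hold.*

*(i) If $\mathbb E\sup_{v\in F_j}|\langle v,\xi_j\rangle|=O(\sqrt j)$, then there are reconstructions of polynomial size with $\mathcal R[\hat x_\varepsilon;F,W_\mu]=O(\bar\psi_\varepsilon(\mu))$ for every $\mu\ge s$.*

*(ii) Suppose that for some $\gamma,\delta>0$ and infinitely many $j$, the set $F_j$ contains at least $\exp(2^{\gamma j})$ points at mutual distances at least $\delta$. Then for any $s\le\mu_1<\mu_2$ there is $\kappa>0$ such that no reconstructions of polynomial size satisfy*

$$\mathcal R[\hat x_\varepsilon;F,W_{\mu_i}]\le\varepsilon^{-\kappa}\psi_\varepsilon(\mu_i),\qquad i=1,2,\quad\text{for all small }\varepsilon. \tag{4}$$

Part (i) is a thresholding argument in the spirit of Donoho & Johnstone (1994). It applies to every one-point family, so the loss in (ii) is due entirely to the use of one reconstruction.

## 4 Estimating masses of plane regions

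We return to Example 1. Let $\mathbb X=\mathbb L_2([0,1]^2)$ with periodic boundary conditions, and let $L$ be the Fourier multiplier $1+|k|$. Let $A$ be a convolution whose multiplier has modulus of order $(1+|k|)^{-a}$, where $a>1/2$. Then (A) holds, and (S) holds with $r=2$. We take $s=0$ and $\nu=1/2$.

For convex $G\subset[0,1]^2$ one has $\|\mathbf 1_G(\cdot+t)-\mathbf 1_G\|^2\le C|t|$. Averaging over $|t|\le1/\lambda$ and using Parseval's identity gives

$$\sum_{|k|\ge\lambda}|\hat{\mathbf 1}_G(k)|^2\le C/\lambda. \tag{5}$$

Hence the indicators satisfy (F), up to an immaterial constant.

For two discs, $\|\mathbf 1_G-\mathbf 1_{G'}\|^2$ is at most a constant times the distance between their centres and radii. So $F_j$ is covered by $O(2^{9j})$ balls of radius $2^{-j}$, and

$$\mathbb E\sup_{v\in F_j}|\langle v,\xi_j\rangle|\le C\sqrt{j+1}+2^{-j}\sqrt{n_j}=O(\sqrt j).$$

For general convex sets, take a smooth nonzero function $\chi$ supported in $(0,1)$, with $0\le\chi\le1/4$ and $|\chi''|\le1$. Let $q$ be a large integer and $h=q^{-2}$. For $\omega\in\{0,1\}^q$ the set

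$$G_\omega=\Big\{(t,u)\in[0,1]^2:\ u\le t(1-t)+h\sum_{i=0}^{q-1}\omega_i\chi(qt-i)\Big\}$$

is convex. By the Varshamov–Gilbert bound, there are at least $e^{q/8}$ of these sets such that the difference $g$ of any two indicators has $\|g\|^2\ge ch$.

The vertical sections of $g$ have $\mathbb L_1$-norm at most $h$. Therefore the frequencies with $|k_2|\le\lambda$ contribute at most $(2\lambda+1)h^2$ to $\|g\|^2$. Together with (5), this shows that at least half of $\|g\|^2$ comes from frequencies with $c/h\le|k|\le C/h$. These occupy a bounded number $k_0$ of bands, and the corresponding part of $g$ has $\|\cdot\|_{1/2}$-norm at least $c$.

By the pigeonhole principle, for a small fixed $\delta$ one of these bands has a $\delta$-separated subset of $F_j$ with at least $e^{q/(8k_0)}$ points. Since $q\asymp2^{j/2}$, Theorem 3.4 gives the following result.

**Theorem 4.1** *For the family of all discs, and for each single convex set, there is a reconstruction that estimates the masses with risk*

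$$O\big((\varepsilon^2\ell)^{(2\mu+1)/(2\mu+2a)}\big)$$

*on $W_\mu$, for every $\mu\ge0$. For the family of all convex sets and any $0\le\mu_1<\mu_2$, there is $\kappa>0$ such that no reconstructions of polynomial size attain the risks $\varepsilon^{(2\mu_i+1)/(\mu_i+a)-\kappa}$ on both balls $W_{\mu_i}$ for all small $\varepsilon$.*

## 5 Proofs

Let $Z_\theta=d\mathbb P_\theta/d\mathbb P_0$. We repeatedly use the identity

$$\mathbb E_0Z_\theta Z_{\theta'}=e^{\langle\theta,\theta'\rangle}. \tag{6}$$

Suppose that $\|\theta_j\|\le1$, and let the event $\Omega$ depend only on $z_j$ and on independent randomization. By (6) and the Cauchy–Schwarz inequality, $\mathbb P_\theta(\Omega)\le(e\,\mathbb P_0(\Omega))^{1/2}$. A second application of that inequality gives

$$\mathbb E_\theta\big[\langle u,\xi_j\rangle^2\mathbf 1_\Omega\big]\le3\|u\|^2\,\mathbb P_0(\Omega)^{1/4}. \tag{7}$$

**Proof of Lemma 2.1** By (A), $dL^{-a}=BA$ for a contraction $B$. If $\xi'$ is an independent white noise, then $By_\varepsilon+\varepsilon(I-BB^*)^{1/2}\xi'$ is an observation of $dx$ in the model with operator $L^{-a}$. Apply the given reconstruction to it and divide by $d$. The claim follows because $dx\in W_\mu(M)$ whenever $x\in W_\mu(M)$. The other direction uses $D^{-1}A=B'L^{-a}$ with a contraction $B'$. ■

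### 5.1 Balls of representers

The lower bound uses the random-sign prior of signal detection. The point is to let the functional vary together with the signal.

**Lemma 5.1** *Let $z\sim\mathcal N(\theta,I_n)$, and let the statistic $T\in\mathbb R^n$ satisfy $\mathbb E_0\|T\|^2\le ne^{-2\lambda}/4$ with $\lambda>0$. If $R^2\le\sqrt{n\lambda}+\lambda$, then there is a unit vector $u$ such that*

$$\mathbb E_{Ru}\langle u,T-Ru\rangle^2\ge R^2/4.$$

**Proof** Let $u,u'$ be independent and uniform on $\{\pm n^{-1/2}\}^n$, and put $g=\mathbb E_u[uZ_{Ru}]$. By (6),

$$\mathbb E_0\|g\|^2=\mathbb E\big[\langle u,u'\rangle e^{R^2\langle u,u'\rangle}\big]=\tanh\frac{R^2}n\,\cosh^n\frac{R^2}n\le\frac{R^2}n\exp\min\Big\{\frac{R^4}{2n},R^2\Big\}.$$

The minimum is at most $2\lambda$, since $R^2\le2\max\{\sqrt{n\lambda},\lambda\}$. Hence

$$\mathbb E_u\mathbb E_{Ru}\langle u,T\rangle=\mathbb E_0\langle g,T\rangle\le R/2.$$

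For some $u$, therefore, the bias of $\langle u,T\rangle$ at $Ru$ is at least $R/2$ in absolute value. ■

To apply the lemma, put $\sigma_j=\varepsilon2^{bj}$ and $T=\varepsilon^{-1}L^{-a}P_j\hat x$. For a unit vector $u\in\mathbb B_j$,

$$f=2^{bj}L^{-a}u\in W_\nu,\qquad\langle f,\hat x-x\rangle=\sigma_j\langle u,T-\theta_j\rangle. \tag{8}$$

Moreover, with $R_j=M\varepsilon^{-1}2^{-(\mu+a)(j+1)}$,

$$\|\theta_j\|\le R_j\ \Longrightarrow\ x_j\in W_\mu(M)\ \Longrightarrow\ \|\theta_j\|\le2^{\mu+a}R_j. \tag{9}$$

**Proof of Theorem 3.1**

1⁰. *Upper bound.* Let $\hat\theta_j$ equal $z_j$ if the band is retained and $0$ otherwise. Put $e_j^2=\sup_{\|u\|=1}\mathbb E\langle u,\hat\theta_j-\theta_j\rangle^2$. Since $\|L^af_j\|\le2^{b(j+1)}\|f_j\|_\nu$, the Minkowski and Cauchy–Schwarz inequalities give

$$\mathbb E\langle f,\hat x_J-x\rangle^2\le4^b\sum_j\sigma_j^2e_j^2,\qquad f\in W_\nu. \tag{10}$$

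For $j\le J$ we have $e_j=1$. For $j>J$ let $\Omega_j$ be the event that the band is retained. Then

$$e_j^2\le\sup_{\|u\|=1}\mathbb E\big[\langle u,\xi_j\rangle^2\mathbf 1_{\Omega_j}\big]+\|\theta_j\|^2\,\mathbb P(\Omega_j^c). \tag{11}$$

Laurent & Massart (2000, Lemma 1) show that $\mathbb P\{\chi_n^2>n+2\sqrt{nt}+2t\}\le e^{-t}$. Thus $\mathbb P_0(\Omega_j)\le e^{-s_j}$. In particular, only finitely many bands are retained almost surely.

By (7), the first term in (11) is at most $3e^{-2b(j-J)}$ when $\|\theta_j\|\le1$. Otherwise it is at most $1\le\min\{\|\theta_j\|^2,t_j\}$.

The variable $\|z_j\|^2$ has mean $n_j+\|\theta_j\|^2$ and variance $2n_j+4\|\theta_j\|^2$. If $\|\theta_j\|^2>4\sqrt{n_js_j}+4s_j$, Chebyshev's inequality therefore bounds the second term by

$$8n_j\|\theta_j\|^{-2}+16\le2\sqrt{n_j}+16.$$

In all cases we obtain

$$e_j^2\le C\min\{\|\theta_j\|^2,t_j\}+3e^{-2b(j-J)}.$$

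By (9), $\sigma_j^2\|\theta_j\|^2\le M^24^{-(\mu+\nu)j}$. Substitution in (10) proves (i), since $e^2>4$.

2⁰. *Lower bound.* The number $\rho_0^2=\mathcal R[\hat x;W_\nu,\{0\}]$ is positive, and we may assume it finite. Let $J$ be the least integer with $\rho_0^2\le\varepsilon^24^{bJ}/4$. Every ball contains $0$, so the risk is at least $c\varepsilon^24^{bJ}$.

For $j>J$, summing (8) over an orthonormal basis gives $\mathbb E_0\|T\|^2\le n_j4^{-b(j-J)}/4$. When $x\in\mathbb B_j$, the other bands act only as randomization. Apply Lemma 5.1 with

$$\lambda=b(j-J)\ln2,\qquad R^2=\min\{R_j^2,\ \sqrt{n_j\lambda}+\lambda\}.$$

By (8) and (9), the risk is at least $\sigma_j^2R^2/4\ge c\varphi_j$. This proves (ii).

3⁰. The first entry of the minimum defining $\varphi_j$ decreases geometrically. Under (S), $t_j\le Ct_{j'}$ for $j\le j'$, so the second entry increases geometrically up to a constant. Splitting the sum at the last index where the second entry is the smaller one gives $\sum\varphi_j\le C\max\varphi_j$. ■

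**Remark** Part (ii) also holds in a density observation model. Suppose that $\varepsilon^{-2}$ independent observations on the $r$-torus have density $1+L^{-a}x$, where $L=(I-\Delta)^{1/2}$ acts on functions with mean zero. Let $\mu>r/2$, and let $M$ be small enough that these are densities. The right side of (6) then becomes $(1+\varepsilon^2\langle\theta,\theta'\rangle)^{1/\varepsilon^2}$, whose Taylor coefficients do not exceed those of the exponential. All moments of $\langle u,u'\rangle$ are nonnegative, so Lemma 5.1 and step 2⁰ remain valid. Our upper bounds are claimed only for white noise.

**Proof of Corollary 3.1** In the first regime the term $\varepsilon^24^{bJ}$ dominates. In the second, $\max\varphi_j\asymp4^{-(\mu+\nu)J}$ dominates. In the third, the two entries of $\varphi_j$ cross at an index with $j-J\asymp\ell$ and $4^{-(\mu+a+r/4)j}\asymp\varepsilon^2\sqrt\ell$, which gives the stated rate.

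For the last claim write $2^J=\varepsilon^{-\tau}$ and $\tau_i=1/(\mu_i+a)$. Taking $\tau<\tau_2$ does not improve the bound on $W_{\mu_1}$, and taking $\tau>\tau_1$ does not improve either bound. For $\tau_2\le\tau\le\tau_1$, the two ratios are powers of $\varepsilon^{-1}$ up to logarithmic factors, with exponents

$$2(\mu_1+\nu)\min\Big\{\tau_1-\tau,\ \tau_1-\frac1{\mu_1+a+r/4}\Big\}\qquad\text{and}\qquad2b(\tau-\tau_2).$$

The minimum over $\tau$ of the larger exponent is $\kappa_*$. ■

**Proof of Corollary 3.2** If $n_j=O(j)$ and $J=0$, then $t_j=O(j)$. Splitting $\sum\varphi_j$ where $4^{-(\mu+a)j}\asymp\varepsilon^2\ell$ gives $O(\bar\psi_\varepsilon(\mu))$.

Conversely, suppose that both rates are attained and that $n_j/j\to\infty$ along a subsequence. Fix $B>1$, and for $j$ in this subsequence define $\varepsilon$ by $B\varepsilon^2j=4^{-(\mu_1+a)j}$. The rate on $W_{\mu_2}$ forces the integer $J$ of Theorem 3.1(ii) to satisfy

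$$J\le\Big(\frac{\mu_1+a}{\mu_2+a}+o(1)\Big)j.$$

Hence $t_j\ge c\sqrt{jn_j}\ge Bj$ for large $j$. The risk on $W_{\mu_1}$ is then at least

$$c\,4^{-(\mu_1+\nu)j}\ge cB^{\frac{\mu_1+\nu}{\mu_1+a}}\,\bar\psi_\varepsilon(\mu_1),$$

with $c$ independent of $B$. Since $B$ is arbitrary, this is a contradiction. ■

The following calibration will be used twice. Given $0<\beta<\mu_2-\mu_1$ and $j$, put

$$R=2^{\beta j},\qquad\varepsilon=R^{-1}2^{-(\mu_1+a)(j+1)}. \tag{12}$$

By (9), the ball $W_{\mu_1}$ contains every $x\in\mathbb B_j$ with $\|\theta\|\le R$. Also

$$\psi_\varepsilon(\mu_1)\asymp\sigma_j^2R^{\frac{2b}{\mu_1+a}},\qquad\psi_\varepsilon(\mu_2)\asymp\sigma_j^2\,4^{-bj\frac{\mu_2-\mu_1-\beta}{\mu_2+a}}.$$

Since $b<\mu_1+a$, there is $\kappa>0$ such that the numbers $\rho_i^2=\varepsilon^{-\kappa}\psi_\varepsilon(\mu_i)$ satisfy

$$\ell\rho_1=o(\sigma_jR),\qquad\ell\rho_2=o(\sigma_j),\qquad j\to\infty. \tag{13}$$

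**Proof of Theorem 3.2** Take $0<\beta<\min\{r/4,\mu_2-\mu_1\}$, and take $\kappa$ from (13).

1⁰. Let $E_k$ be the set of $f$ for which both suprema in (2) are at most $1/30$ for all $\varepsilon\le1/k$. It is closed in $\mathbb X^\nu$ by Fatou's lemma. If the theorem fails, some $E_k$ contains a ball. Taking differences of its elements, we find $C$ such that, for all small $\varepsilon$,

$$\mathbb P_x\{|\langle f,\hat x_\varepsilon-x\rangle|>C\rho_i\}\le1/15,\qquad f\in W_\nu,\ x\in W_{\mu_i}.$$

Now use (8), (12) and (13). There is $\eta=\eta_j\to0$ such that, for large $j$ and all unit vectors $u\in\mathbb B_j$,

$$\mathbb P_0\{|\langle u,T\rangle|>\eta\}\le1/15,\qquad\mathbb P_{Ru}\{\langle u,T\rangle\ge R/2\}\ge14/15. \tag{14}$$

2⁰. Write $n=n_j$, and let $u$ be uniform on $\{\pm n^{-1/2}\}^n$. For fixed $T$, the Paley–Zygmund inequality gives $\langle u,T\rangle^2\ge\|T\|^2/(2n)$ with probability at least $1/12$. By (14), the event $\Omega=\{\|T\|^2\le2n\eta^2\}$ therefore has $\mathbb P_0(\Omega^c)\le12/15$.

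Let $\bar{\mathbb P}$ be the joint law of $u$ and the data when $\theta=Ru$. By (6), the chi-square divergence of the law of the data from $\mathbb P_0$ is at most $e^{R^4/(2n)}-1\to0$. Thus $\bar{\mathbb P}(\Omega^c)\le12/15+o(1)$.

Given the data, the coordinates of $u$ are independent, with variances at most $1/n$ and means $n^{-1/2}\tanh(Rz_{j,k}/\sqrt n)$. Consequently

$$\bar{\mathbb E}\big[\langle u,T\rangle^2\mathbf 1_\Omega\big]\le2n\eta^2\Big(\frac1n+\frac{R^2\,\bar{\mathbb E}\|z_j\|^2}{n^2}\Big)=o(R^2).$$

It follows that $\bar{\mathbb P}\{\langle u,T\rangle\ge R/2\}\le12/15+o(1)$, contrary to (14). ■

### 5.2 Arbitrary families of functionals

The main step is to turn an arbitrary reconstruction into a test. Averaging the reconstruction with suitable signed weights removes its nonlinear part almost entirely at $x=0$, while preserving its accuracy at other points. The weights are borrowed from Pisier's bound for the $K$-convexity constant [see Pisier (1989, Chapter 2)].

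**Lemma 5.2** *For every integer $p\ge1$ there are finitely many points $\alpha_i\in[-1/2,1/2]$ and weights $c_i$ such that*

$$\sum_i|c_i|\le2p,\qquad\sum_ic_i\alpha_i^k=\mathbf 1\{k=1\},\quad0\le k\le p.$$

**Proof** Bernstein's inequality gives $|P'(0)|\le2p\max_{|t|\le1/2}|P(t)|$ for polynomials of degree at most $p$. By finite-dimensional duality, the functional $P\mapsto P'(0)$ lies in $2p$ times the absolutely convex hull of the point evaluations. ■

**Proof of Theorem 3.3** In steps 1⁰–3⁰ we suppose that $\mathcal R[\hat x;f,W]\le\rho^2$ on $\mathcal C$, and verify (D1)–(D3).

1⁰. If $x\in W$ and $\|\theta\|\le1$, then (6) gives $|\mathbb E_x\langle f,\hat x\rangle|\le\sqrt e\,\rho$. Hence $|\langle f,x\rangle|\le3\rho$, which is (D1).

Project $\hat x$ along the common kernel in $V$ of all the representers in $\mathcal C$. This changes no risk, and it makes $\hat x$ square integrable under $\mathbb P_0$. Fix $j\le m$ and put $T(z_j)=\mathbb E_0[\hat x\mid z_j]$. By sufficiency and Jensen's inequality,

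$$\mathbb E_x\langle f,T-x\rangle^2\le\rho^2,\qquad(f,W)\in\mathcal C,\quad x\in W\cap\mathbb B_j. \tag{15}$$

Let $T=\sum_{k\ge0}T_k$ be the orthogonal expansion of $T$ in Hermite polynomials, grouped by degree. Define $S_j$ by $T_1(z_j)=\varepsilon S_jz_j$. Then $\varepsilon^2\|S_j^*f\|^2=\mathbb E_0\langle f,T_1\rangle^2\le\rho^2$, which is (D2).

2⁰. For $|\alpha|<1$ and an independent standard Gaussian vector $\xi'$, Mehler's formula states that

$$U_\alpha T(z):=\mathbb E\,T\big(\alpha z+\sqrt{1-\alpha^2}\,\xi'\big)=\sum_k\alpha^kT_k(z).$$

Take $p=\lceil\log_4N\rceil+1$, and with the weights of Lemma 5.2 define

$$Q=\sum_ic_iU_{\alpha_i}T-T_1=\sum_{k>p}\Big(\sum_ic_i\alpha_i^k\Big)T_k.$$

The coefficients in the last sum are at most $p2^{-p}$ in absolute value. So $\mathbb E_0\langle f,Q\rangle^2\le p^24^{-p}\rho^2$ for every representer in $\mathcal C$.

Choose coordinates in $V$. Let $\Sigma=\mathbb E_0QQ^\top$, with pseudoinverse $\Sigma^+$. Almost surely, for all $f$,

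$$\langle f,Q\rangle^2\le(f^\top\Sigma f)(Q^\top\Sigma^+Q),$$

and $\mathbb E_0Q^\top\Sigma^+Q\le N$. Therefore

$$\mathbb E_0\sup_{(f,W)\in\mathcal C}\langle f,Q\rangle^2\le Np^24^{-p}\rho^2\le p^2\rho^2/4.$$

Hence the test that rejects when $\sup_{(f,W)\in\mathcal C}|\langle f,Q\rangle|>p\rho$ has level at most $1/4$.

3⁰. Let $(f,W)\in\mathcal C$ and $x\in W\cap\mathbb B_j$. Under $\mathbb P_x$, the vector $\alpha z_j+\sqrt{1-\alpha^2}\,\xi'$ is an observation of $\alpha x\in W$. So (15) and Jensen's inequality give $\mathbb E_x\langle f,U_\alpha T-\alpha x\rangle^2\le\rho^2$. Since $\sum c_i\alpha_i=1$,

$$\langle f,Q\rangle-\langle f,x-S_jAx\rangle=\sum_ic_i\langle f,U_{\alpha_i}T-\alpha_ix\rangle-\varepsilon\langle S_j^*f,\xi_j\rangle.$$

The right side has $\mathbb L_2(\mathbb P_x)$-norm at most $3p\rho$. Its absolute value therefore exceeds $6p\rho$ with probability at most $1/4$. If $|\langle f,x-S_jAx\rangle|>7p\rho$, the test thus rejects with probability at least $3/4$. We have shown that $\mathcal D[\mathcal C]\le7p\rho$, which proves the lower bound.

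4⁰. Now let (D1)–(D3) hold with $\varrho$. Adjoin $q-1$ independent noise vectors to $z_j$ and apply an orthogonal matrix with first column $q^{-1/2}(1,\dots,1)^\top$. This gives $q$ independent observations of $x_j/\sqrt q$. Apply the test from (D3) to each of them, and let $\phi_j$ be the majority decision.

Fix $(f,W)\in\mathcal C$ and $x\in W$, and put $\beta_j=\langle f,x_j-S_jAx_j\rangle$. Since $x_j/\sqrt q\in W$, Hoeffding's inequality gives

$$\mathbb P_0\{\phi_j=1\}\le e^{-q/8},\qquad\text{and}\qquad\mathbb P_x\{\phi_j=0\}\le e^{-q/8}\ \text{ if }\ |\beta_j|>\sqrt q\,\varrho. \tag{16}$$

By the choice of $m$, the tail $x'=\sum_{j>m}x_j\in W$ has $\|Ax'\|\le\varepsilon$. So $|\langle f,x'\rangle|\le\varrho$. With $h_j=\varepsilon L^af_j$, the contribution of a band $j\le m$ to the error of (3) is

$$\phi_j\langle h_j,\xi_j\rangle+(1-\phi_j)\,\varepsilon\langle S_j^*f,\xi_j\rangle-(1-\phi_j)\beta_j.$$

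We bound the $\mathbb L_2$-norms of the three terms.

- By (D1) and (9), $\|h_j\|\le\varrho\max\{1,R_j^{-1}\}$. If $\|\theta_j\|>1$, this is at most $2^{K+a}\varrho$, and so is the norm of the first term. Otherwise $\|h_j\|\le\varrho\varepsilon^{-C}$, and (7) and (16) bound that norm by $2\varrho\varepsilon^{-C}e^{-q/64}$.
- The second term has norm at most $\varrho$, by (D2).
- By (D1) and (D2), $|\beta_j|\le2\varrho\max\{1,\|\theta_j\|\}\le2\varrho\varepsilon^{-K-1}$. By (16), the third term has norm at most $\sqrt q\,\varrho+2\varrho\varepsilon^{-K-1}e^{-q/16}$.

Take for $q$ an odd integer of order $C\ell$, with $C$ large enough. Summing over the $m+1=O(\ell)$ bands gives a root risk of at most $C\ell^{3/2}\varrho$. ■

**Proof of Theorem 3.4**

1⁰. For (i), take $m$ as in Section 3.2. Put $\hat\theta_j=z_j$ if $j\le m$ and $\sup_{v\in F_j}|\langle v,z_j\rangle|>\varkappa\sqrt{j+1}$, and put $\hat\theta_j=0$ otherwise. Let $\hat x=\varepsilon\sum L^a\hat\theta_j$. By Gaussian concentration, for a large constant $\varkappa$ the band $j$ is retained with $\mathbb P_0$-probability at most $4^{-8bj}$.

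Let $x\in W_\mu$ and $v\in F_j$. If $\|\theta_j\|>1$, then $j\le m$ and

$$|\langle v,\hat\theta_j-\theta_j\rangle|\le|\langle v,\xi_j\rangle|+\min\{\|\theta_j\|,\varkappa\sqrt{j+1}\}.$$

If $\|\theta_j\|\le1$, then (7) bounds the $\mathbb L_2$-norm of the left side by $\|\theta_j\|+2\cdot4^{-bj}$. By (9), the root risk is therefore at most

$$C\varepsilon+C\sum_j\min\big\{2^{-(\mu+\nu)j},\ \varepsilon2^{bj}\sqrt{j+1}\big\}\le C\bar\psi_\varepsilon(\mu)^{1/2}.$$

2⁰. For (ii), take $0<\beta<\min\{\gamma/4,\mu_2-\mu_1\}$, and use (12) and (13) along the given sequence of $j$. Suppose that (4) holds. Apply Theorem 3.3 with $K=\max\{1,\mu_2\}$ to the pairs $(f/\rho_i,W_{\mu_i})$, $f\in F$, $i=1,2$. Here $j\le m$, and $\ln N=O(\ell)$ by (S) and polynomial size. We obtain a map $S_j$ such that

$$\varepsilon\sup_{f\in F}\|S_j^*f\|\le C\ell\rho_2=o(\sigma_j), \tag{17}$$

and such that the set

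$$\Theta=\Big\{x\in W_{\mu_1}\cap\mathbb B_j:\ \sup_{f\in F}|\langle f,x-S_jAx\rangle|>C\ell\rho_1\Big\}$$

is detectable. We construct a prior that contradicts this.

3⁰. Put $H=2^{\gamma j}$ and $t=H/2$, and let $v$ be uniform on a finite separated subset of $F_j$ with at least $e^H$ points. Let $Y=\sqrt t\,v+\zeta$, where $\zeta$ is an independent standard Gaussian vector. Draw $v'$ from the conditional law of $v$ given $Y$, independently of $v$ given $Y$.

The mutual information between $v$ and $Y$ is at most $t/2=H/4$. By Fano's inequality, $\mathbb P\{v\ne v'\}\ge1/2$ for large $j$.

The pairs $(v,Y)$ and $(v',Y)$ have the same law, so $\zeta'=Y-\sqrt t\,v'$ is standard Gaussian too. Hence

$$w:=\frac{v-v'}2=\frac{\zeta'-\zeta}{2\sqrt t}$$

satisfies $\|w\|\le1$. By the Cauchy–Schwarz inequality it also satisfies $\mathbb Ee^{\langle u,w\rangle}\le e^{\|u\|^2/H}$ for every $u$.

Take $\theta=Rw$, and let $\bar{\mathbb P}$ be the resulting law of the data. If $\tilde w$ is an independent copy of $w$, then (6) gives

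$$\mathbb E_0\big(d\bar{\mathbb P}/d\mathbb P_0\big)^2=\mathbb Ee^{R^2\langle w,\tilde w\rangle}\le e^{R^4/H}\to1.$$

So under $\bar{\mathbb P}$ every test of level $1/4$ rejects with probability at most $1/4+o(1)$.

On the other hand, the corresponding $x$ belongs to $W_{\mu_1}$. Let $f,f'\in F$ correspond to $v,v'$. If $v\ne v'$, then by (17)

$$\tfrac12\langle f-f',x-S_jAx\rangle=2^b\sigma_jR\|w\|^2+o(\sigma_jR)\ge\big(\delta^2/4+o(1)\big)\sigma_jR.$$

By (13), this means that $x\in\Theta$ for large $j$. The test that detects $\Theta$ therefore rejects with $\bar{\mathbb P}$-probability at least $3/8$, a contradiction. ■
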